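# Near-Linearly Many Average Queries Reveal Little Beyond the Mean about Symmetric Aggregates of I.I.D. Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong and Buttyán proposed auditing average queries in order to protect an aggregate of a database, such as its maximum. We bound what such queries reveal about all symmetric aggregates at once. Let the $n$ records be i.i.d. with a log-concave density of variance 1, and let each answer carry a Gaussian error of size $2^{-b}$, where $b\ge\ln n$. Then $t$ adaptive linear queries move the posterior mean of any $[0,1]$-valued symmetric function by at most $\mathrm{poly}(b)\sqrt{t/n}$ in expectation, beyond what the overall mean reveals. The bound extends to exact answers for aggregates that are stable under tiny perturbations. In particular, for fixed privacy parameters, an auditor that answers any $n/\mathrm{polylog}(n)$ average queries exactly protects the maximum in the partial disclosure model. This number is optimal up to the polylogarithmic factor.

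**Keywords:** Privacy, query auditing, simulatable auditor, symmetric function, adaptive linear queries, log-concave distribution.

## 1 Introduction

Query auditing traditionally protects individual records. Thong and Buttyán [17] observed that the secret may instead be an aggregate, such as the highest blood pressure among the readings of one patient. For i.i.d. log-concave data on a bounded interval, they built an auditor that protects the maximum by sampling from the posterior before every average query. They give no bound on how many queries it answers. Two questions remain: how many answers can safely be released, and which other aggregates can be protected?

An aggregate is a function of the multiset of stored values, that is, a *symmetric* function. One aggregate cannot be protected, since a single query returns the overall mean. We show that for i.i.d. log-concave data this is essentially the only exception, until the number of queries is nearly linear. Normalize the variance to 1.

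- If answers have a Gaussian error of size $2^{-b}$ with $b\ge\ln n$, then $t$ adaptive linear queries reveal at most $\mathrm{poly}(b)\sqrt{t/n}$ about any bounded symmetric function, beyond what the mean reveals. The function need only be measurable (Theorems 1 and 2).
- With exact answers, the bound is $\mathrm{polylog}(n)\sqrt{t/n}$ for threshold events of order statistics, and for every bounded symmetric function of the values rounded to $O(\log n)$ bits (Theorem 2).
- For fixed privacy parameters, an auditor that only counts the queries protects the maximum in the privacy game of [17] for $n/\mathrm{polylog}(n)$ rounds (Theorem 3).

The attacker may be computationally unbounded and may even read individual records, so these results protect aggregates and not individuals. The exponents of the logarithms are large, so the results are asymptotic.

Section 2 fixes the model, Section 3 reviews earlier work, and Section 4 contains the results and their proofs.

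## 2 Query Auditing Problems

The database is $X=(X_1,\dots,X_n)$, where $n\ge2$ and the entries are i.i.d. from a known prior. Let $S=\sum_iX_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\odot$ for the entrywise product, and $z_I$ for $z$ with its entries outside $I$ set to zero. The letters $c,C$ denote positive absolute constants. All functions are measurable.

**Definition 1.** An *attack with $t\ge1$ queries at precision $b$* is a randomized procedure that is given $S$. In round $j\le t$ it chooses $a_j\in\mathbb R^n$ with $|a_j|\le1$ and receives $\langle a_j,X\rangle+2^{-b}\xi_j$, where the $\xi_j$ are independent standard normals. In an *exact* attack there is no error term. The *view* consists of $S$, the coins and the answers. At the end, the attack accepts or rejects.

An average over a set $Q$ is the query $a=\mathbf 1_Q/|Q|$. For a permutation $\pi$, let $x\circ\pi$ be the database whose *position* $p$ holds *record* $\pi(p)$ of $x$.

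**Definition 2.** The *acceptance function* $\Phi(x)$ is the probability that the attack accepts on $x\circ\pi$, for a uniformly random $\pi$.

Thus $\Phi(X)$ is the probability of acceptance given the multiset of values. If it is almost a function of $S$, then the output says little else about any aggregate.

**Definition 3 ([13, 17]).** Let $MAX=\max_iX_i$. An interval is *$\omega$-significant* if it contains $MAX$ with prior probability at least $1/\omega$. An attacker who asks $T$ average queries *wins* if, after some round, the posterior-to-prior ratio of some such interval lies outside $[1/(1+\lambda),1+\lambda]$. An auditor is *$(\lambda,\delta,\omega,T)$-private* if every attacker wins with probability at most $\delta$. It is *simulatable* if the attacker can reproduce its decisions from the queries and earlier answers.

We use three standard facts.

**Fact 1 (frozen queries).** The likelihood of a sequence of answers is the same as if the realized queries had been fixed in advance. So for Gaussian data, the posterior and the conditional law of each next answer are given by the usual Gaussian formulas for fixed queries.

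**Fact 2 (tail bounds).**

(a) [18] If $0\preceq Z_m\preceq RI$ are adapted $d\times d$ matrices, then
$$\Pr\Big(\big\|\textstyle\sum Z_m\big\|\ge2\mu+x,\ \ \big\|\sum E[Z_m\mid\text{past}]\big\|\le\mu\Big)\le de^{-x/R}.$$

(b) [19] If $Z_m$ are fixed $d_1\times d_2$ matrices with $\|\sum Z_mZ_m^T\|,\|\sum Z_m^TZ_m\|\le V$, and $\gamma_m\in[-2,2]$ are martingale differences, then $\Pr(\|\sum\gamma_mZ_m\|\ge x)\le(d_1+d_2)e^{-x^2/(32V)}$.

(c) [16] A continuous martingale, or one with conditionally Gaussian increments, moves by at least $x$ while its predictable quadratic variation is at most $V$ with probability at most $2e^{-x^2/(2V)}$.

**Fact 3.** A log-concave density $\rho$ with mean 0 and variance 1 satisfies $\rho\le1$, $\rho(0)\ge1/8$ and $\Pr(|X_1|>x)\le e^{1-x}$ [14]. If $H$ is its distribution function, then $\rho\circ H^{-1}$ is concave on $(0,1)$ [5].

## 3 Related Works

Simulatable auditing and the partial disclosure model are due to Kenthapadi, Mishra and Nissim [13]. Nabar et al. [15] bound the utility of sum auditing for random queries under full disclosure. Bhaskar et al. [4] give noiseless privacy guarantees for linear queries on Gaussian data. These works protect individual records. Aggregate secrets are treated in [17] by denials and in [6] by calibrated noise. Bell et al. [3] study an example in which the mean is released and the maximum is to be concealed.

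The closest analogues of our theorem concern weaker attackers. Dembo, Kagan and Shepp [8] show that the sums of $t$ and of $n$ i.i.d. terms have maximal correlation $\sqrt{t/n}$. Bar-Yossef, Kumar and Sivakumar [2] show that, for symmetric functions, reading entries adaptively is no better than sampling them. Kannan, Mossel and Yaroslavtsev [12] prove a lower bound for *non-adaptive* linear sketches of symmetric Boolean functions over $\mathbb F_2$, with parity as the exception. Han and Niles-Weed [11] compare randomly permuted *product* measures with i.i.d. ones, but the posterior after linear queries is not a product. Lower bounds for adaptive sensing, such as [1], concern specific estimation tasks. We know of no earlier bound that covers all symmetric functions and adaptive real linear queries.

Our proof borrows three ideas: the determinant potential of online row sampling [7], the principle that differentially private interaction cannot overfit [9], and a noisy stopping test in the spirit of propose-test-release [10]. All three are used only in the analysis.

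## 4 Our Contributions

We first write the prior as a mixture of Gaussians (Section 4.1). The main step shows that an attacker cannot find any direction in $\mathbb R^n$ that is determined by the stored values, such as the position of the maximum (Section 4.2). If it could, independent runs of the attack on reshuffled copies of the database would agree on that direction. But given the earlier runs, the data is still Gaussian, and the next run is almost blind to the shuffle.

It follows that $\Phi$ hardly changes when the Gaussian part of the data is resampled with the sum held fixed. Repeated resampling then shows that $\Phi$ is almost a function of $S$ (Section 4.3). Section 4.4 derives the privacy guarantees.

### 4.1 Log-concave priors as Gaussian mixtures

**Definition 4.** A prior is *$\Lambda$-regular* if it is the law of $X_1=Y+\tau G$, where $G$ is standard normal and independent of the *label* $(Y,\tau)$, and

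1. $|Y|\le\Lambda$, $0\le\tau\le1$ and $\Pr(\tau=1)\ge1/\Lambda$;
2. $\mathrm{Var}f(X_1)\le\Lambda\,E\,\mathrm{Var}(f(X_1)\mid Y,\tau)$ for every square-integrable $f$.

**Lemma 1.** *Let $X_1$ have a log-concave density $\rho$ with mean 0 and variance 1. For every integer $L\ge C$, the law of $4LX_1$ is within total variation $Ce^{-L}$ of an $L^8$-regular prior.*

*Proof.* Let $u(s)=1/(1+e^{-s})$ and $x(s)=H^{-1}(u(s))$, so that $x'=u(1-u)/\rho(x)$. By Fact 3, $\rho(H^{-1}(u))/u$ is nonincreasing and $\rho(H^{-1}(u))/(1-u)$ is nondecreasing. Hence $\ln\rho(x(s))$ is 1-Lipschitz and $\ln x'(s)$ is 2-Lipschitz. Fact 3 also gives $x'\le8$ and $x'(0)\ge1/4$.

For integers $|k|\le L^2$ put
$$y_k=x(k/L),\qquad \sigma_k=\frac{\min\{x'(k/L),1/4\}}{L},\qquad w_k=L^{-4}u(k/L)\big(1-u(k/L)\big).$$
Let $\gamma_k$ be the $N(y_k,\sigma_k^2)$ density and $m=\sum w_k\gamma_k$. Note that $w_k/\sigma_k$ lies between $L^{-3}\rho(y_k)$ and $32L^{-3}\rho(y_k)$.

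On $[x(k/L-1),x(k/L+1)]$ we have $w_k\gamma_k\le32eL^{-3}\rho$. This interval contains $y_k\pm e^{-2}L\sigma_k$. Summing over $k$ gives $\int(m-\rho)_+\le e^{-L}$.

Next, $y_{k+1}-y_k\le64\sigma_k$ and $\sigma_{k+1}/\sigma_k\in[1/2,2]$. Therefore $m\ge cL^{-3}\rho$ on $B=[y_{-L^2},y_{L^2}]$, and $\int\min(\gamma_k,\gamma_{k+1})\ge c$. The interval $B$ misses probability at most $2e^{-L}$, and it lies in $[-L-2,L+2]$.

Let $\tilde\rho=\max(m,\rho\mathbf 1_B)/Z$, where $Z\in[1/2,2]$ normalizes. It is within $Ce^{-L}$ of $\rho$, and $m\le Z\tilde\rho\le CL^3m$. Use the label $(y_k,\sigma_k)$ with probability $w_k/Z$, and labels $(y,0)$ with $y\in B$ for the remaining mass. After scaling by $4L$, condition 1 holds, because $4L\sigma_k\le4L\sigma_0=1$.

Let $f_k$ and $V_k$ be the mean and variance of $f$ under $\gamma_k$. The overlap of neighbours gives $(f_k-f_{k+1})^2\le C(V_k+V_{k+1})$. Also $w_k\le w_l$ whenever $l$ lies between 0 and $k$. By Cauchy–Schwarz,
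$$\mathrm{Var}_{\tilde\rho}f\le CL^3\sum_kw_k\big(V_k+(f_k-f_0)^2\big)\le CL^7\sum_kw_kV_k,$$
which gives condition 2. □

### 4.2 The attacker cannot find a direction determined by the data

Fix an integer $K\ge\max(C,b,\ln n)$ and an attack with $t\le nK^{-60}$ queries at precision $b\ge1$. In particular $n\ge K^{60}$. Put
$$\theta=K^{-30},\qquad\kappa=K^{-10},\qquad q=K^{-9},\qquad r=\lfloor2nK^{-29}\rfloor.$$
A quantity is *negligible* if it is at most $e^{-cK^2}$. This property survives multiplication by fixed powers of $n$ and $K$.

Given queries $a_1,\dots,a_j$ and a set $U$ of positions, define for $p\in U$ the vector $c_p\in\mathbb R^j$ as $2^b(a_1(p),\dots,a_j(p))$ minus the average of these vectors over $U$. Let
$$\Gamma=I+\sum_{p\in U}c_pc_p^T,\qquad v_p=\Gamma^{-1/2}c_p.$$
Then $\sum v_p=0$ and $\sum v_pv_p^T\preceq I$. The following rule sets aside the positions on which the queries concentrate.

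> **Algorithm 1: Exposure rule (used only in the analysis)**
> Start from $U=U_0$;
> **for** each new query $a_j$, before it is answered, **do**
> &emsp;**while** some $p\in U$ has $|v_p|^2>\theta$ **do** remove the least such $p$ from $U$ and recompute the $v_p$;
> &emsp;let $U_j=U$;
> **endfor**

Removed positions are called *exposed*. Unless stated otherwise, $U_0=[n]$.

**Lemma 2.** *After $j$ queries, at most $2bj/\theta$ positions are exposed. In particular, the attack exposes at most $r$.*

*Proof.* A new query multiplies $\det\Gamma$ by at most the new diagonal entry, which is at most $1+4^b\le e^{2b}$. Removing $p$ subtracts $\frac{|U|}{|U|-1}c_pc_p^T$ from $\Gamma$, so it multiplies $\det\Gamma$ by at most $e^{-\theta}$. Finally, $\det\Gamma$ starts at 1 and is always at least 1. □

Now run the attack on $X\circ\pi$, with $\pi$ uniform and independent of $X$. Its *footprint* is the matrix $0\preceq\Pi\preceq I$ defined, with the data of round $t$, by
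$$w^T\Pi w=\sum_{p\notin U}w_{\pi(p)}^2+\Big|\sum_{p\in U}w_{\pi(p)}v_p\Big|^2.$$
In round $j$, for $u\in\mathbb R^j$, put $\bar u=\Gamma^{1/2}u$. Define $z=z(u)\in\mathbb R^n$ by letting $z_{\pi(p)}$ be $2^b\sum_lu_la_l(p)$ minus the average of this expression over $U$. Then
$$z_{\pi(p)}=\langle v_p,\bar u\rangle\quad(p\in U),\qquad|\bar u|^2=|u|^2+|z_{\pi(U)}|^2.$$

In the next lemma, the entries of $X$ are not independent.

**Lemma 3.** *Let $X$ be Gaussian with covariance $\Sigma=D-A$, where $\Sigma\mathbf 1=0$. Suppose that $D$ is a diagonal 0/1 matrix of trace at least $n/(4K)$, that $0\preceq A\preceq D$, and that all $A_{ii}\le2\theta$. Suppose also that $\Pr(\max_i|X_i|>2K)\le e^{-K^2/8}$. Then:*

*(a) except with negligible probability, $|u|^2+z^T\Sigma z\ge|\bar u|^2/(16K)$ for all $u\in\mathbb R^t$;*

*(b) $\|E\,\Pi\|\le2q^2$.*

*Proof.* Let $\alpha_i=A^{1/2}e_i$. Then $|\alpha_i|^2\le2\theta$ and $\sum\alpha_i\alpha_i^T\preceq I$. In round $j$, let $Q_j$ be the largest of the norms of
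$$\sum_{p\notin U}\alpha_{\pi(p)}\alpha_{\pi(p)}^T,\qquad\sum_{p\in U}\alpha_{\pi(p)}v_p^T,\qquad\sum_{p\in U}(D_{\pi(p)}-d)\,v_pv_p^T.\tag{1}$$
Here $D_i$ is the $i$th diagonal entry of $D$, and $d\ge1/(8K)$ is the average of $D_{\pi(p)}$ over $U$. For fixed queries, exchanging the records at two positions of $U_j$ changes each $Q_l$ with $l\le j$ by at most $6\theta$. We will show that all $Q_j\le q$, except with negligible probability.

*Step 1: a small $Q_j$ leaves noise in the answers.* Freeze $\pi$ and the queries. Suppose that $Q_j\le2q$, and let $p\ne p'$ lie in $U_j$. We claim that
$$|u|^2+\mathrm{Var}\big(\langle z,X\rangle\mid X_{\pi(p)},X_{\pi(p')}\big)\ge|\bar u|^2/(16K).\tag{2}$$
The variance equals $\tilde z^T\Sigma\tilde z$ for some $\tilde z$ that agrees with $z$ outside $\{\pi(p),\pi(p')\}$. Write $\tilde z=z^1+z^2$, where $z^1$ is the restriction to $\pi(U\setminus\{p,p'\})$. Then
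$$\tilde z^T\Sigma\tilde z\ge\big(|Dz^1|^2-2|A^{1/2}z^1|^2\big)+\big(|Dz^2|^2-2|A^{1/2}z^2|^2\big).$$
Since $A=DAD$, the first matrix in (1) gives $|A^{1/2}z^2|^2\le(2q+4\theta)|Dz^2|^2$. So the second bracket is nonnegative. The other two matrices give
$$|A^{1/2}z^1|\le(2q+3\theta)|\bar u|,\qquad|Dz^1|^2\ge d\,|z_{\pi(U)}|^2-(2q+2\theta)|\bar u|^2.$$
Adding $|u|^2$ proves (2).

*Step 2: the view is almost blind to an exchange.* Let $\Theta$ be $q$ plus an independent exponential variable of mean $6\theta/\kappa$. Say that round $j$ is *reached*, an event denoted $\mathcal R_j$, if $Q_l\le\Theta$ for all $l<j$. Let $\mathcal V_j$ be the view before the $j$th answer. It determines $a_j$ and $U_j$.

Let $f(\pi,\mathcal V_j)\in[0,1]$ vanish unless $p,p'\in U_{j-1}$. We claim that, for a negligible $\eta$,
$$E\big[\mathbf 1_{\mathcal R_j}f(\pi,\mathcal V_j)\big]\le e^{2\kappa}E\big[\mathbf 1_{\mathcal R_j}f(\pi\circ(p\,p'),\mathcal V_j)\big]+\eta.\tag{3}$$

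Fix $\pi$ and put $\pi'=\pi\circ(p\,p')$. Since $\pi$ is uniform, it suffices to compare the weight of a view under $\pi$ with its weight under $\pi'$. The weight is the density of the view times $\Pr(\Theta\ge\max_{l<j}Q_l)$. The second factor changes by a factor of at most $e^\kappa$. It is negligible if $Q_{j-1}>2q$, so we may discard such views.

For the first factor, condition on the coins, $X_{\pi(p)}$ and $X_{\pi(p')}$. Discarding a negligible probability, we may assume that $\Delta=X_{\pi(p')}-X_{\pi(p)}$ satisfies $|\Delta|\le4K$. For frozen queries, the $j-1$ answers multiplied by $2^b$ are Gaussian. Their covariance $\Xi$ is the same under $\pi$ and $\pi'$, and their means differ by $\mu=\Delta(c_p-c_{p'})$. As $S$ is constant, (2) says that $\Xi\succeq\Gamma/(16K)$. Hence
$$\mu^T\Xi^{-1}\mu\le16K\Delta^2|v_p-v_{p'}|^2\le1024K^3\theta.$$

Whiten the answers by the lower triangular Cholesky factor of $\Xi$. By Fact 1, the log-likelihood ratio of $\pi'$ against $\pi$ is $\sum_l(\tilde\mu_l\zeta_l-\tilde\mu_l^2/2)$. Under $\pi$, the $\zeta_l$ are independent standard normals, the $\tilde\mu_l$ are predictable, and $\sum\tilde\mu_l^2=\mu^T\Xi^{-1}\mu$. By Fact 2(c), the retained views on which this log-ratio is below $-\kappa$ have negligible probability. This proves (3).

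*Step 3: exposed records are almost random.* Let $i_1,i_2,\dots$ be the records at the positions exposed in reached rounds, in order. Pad the sequence to length $r$ with a dummy symbol, for which $\alpha=0$.

Let $\mathcal E$ be an event determined by $i_1,\dots,i_{m-1}$, and let $i$ be a record. Apply (3) to the indicator of the following event: the $m$th exposure removes $p$ in round $j$, position $p'$ was not exposed earlier, $\mathcal E$ holds, and $\pi(p)=i$. Summing over $j,p,p'$ gives
$$(n-m+1)\Pr(\mathcal E,\ i_m=i)\le e^{2\kappa}\Pr(\mathcal E)+tn^2\eta.$$
Take for $\mathcal E$ the event $\Pr(i_m=i\mid i_1,\dots,i_{m-1})>4/n$. The inequality shows that this event has negligible probability. We draw two conclusions.

- Each record is among the $i_m$ with probability at most $4r/n$ plus a negligible amount.
- By Fact 2(a), with $R=2\theta$ and $\mu=4r/n$, the first matrix in (1) has norm at most $q$ in all reached rounds, except with negligible probability.

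*Step 4: unexposed records are almost random.* Fix $j$ and a unit vector $w$. Consider
$$W=\sum_{p\in U_j}(g_{\pi(p)}-\bar g)B_p,$$
where $\bar g$ is the average of $g_{\pi(p)}$ over $U_j$, and $(g_i,B_p)$ is one of
$$(\alpha_i,v_p^T),\qquad(D_i,v_pv_p^T),\qquad(w_i,v_p).$$
Since $\sum v_p=0$, these give the last two matrices in (1) and the vector $\sum_pw_{\pi(p)}v_p$. We show that $\Pr(\mathcal R_j,\ \|W\|>q)$ is negligible.

Pair up $U_j$ uniformly at random, using fresh randomness and leaving at most one position out. For the $m$th pair $\{p,p'\}$, write
$$(g_{\pi(p)}-g_{\pi(p')})(B_p-B_{p'})=\sigma_mZ_m.$$
Here $Z_m$ depends on $\pi$ only through the unordered pair $\{\pi(p),\pi(p')\}$, and $\sigma_m=\pm1$ records its orientation. In all three cases, Cauchy–Schwarz gives
$$\Big\|\sum Z_mZ_m^T\Big\|,\ \Big\|\sum Z_m^TZ_m\Big\|\le16\theta,\qquad\Big\|\sum\beta_mZ_m\Big\|\le2\max_m|\beta_m|$$
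for all real $\beta_m$.

Condition on $\mathcal R_j$, $\mathcal V_j$, the pairing, the unordered pairs of records, and $\pi$ at the unpaired positions. Let $\beta_m$ be the conditional mean of $\sigma_m$ given also $\sigma_1,\dots,\sigma_{m-1}$. On $\mathcal R_j$, the event $\beta_m>4\kappa$ is described by data that exchanging the $m$th pair leaves unchanged. So (3), summed over the possible pairs, gives
$$\tfrac{1+4\kappa}2\Pr(\mathcal R_j,\beta_m>4\kappa)\le e^{2\kappa}\,\tfrac{1-4\kappa}2\Pr(\mathcal R_j,\beta_m>4\kappa)+n^2\eta.$$
Thus this probability is negligible, and the same holds for $\beta_m<-4\kappa$. Apply Fact 2(b) to $\sum(\sigma_m-\beta_m)Z_m$. On $\mathcal R_j$, except with negligible probability,
$$\Big\|\sum\sigma_mZ_m\Big\|\le8\kappa+q/4\le q/2.$$

The average of $\sum\sigma_mZ_m$ over the pairing is $W$ if $|U_j|$ is odd, and $\frac{|U_j|}{|U_j|-1}W$ if it is even. Its norm never exceeds 2. So if $\|W\|>q$, at least a fraction $q/4$ of the pairings give a norm above $q/2$. This proves the claim.

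*Step 5: conclusion.* Since $\Theta\ge q$, the first round with $Q_j>q$ is reached. By Steps 3 and 4, such a round exists only with negligible probability. Otherwise all rounds are reached. Then (2) gives (a), because conditioning only reduces a Gaussian variance. For a unit vector $w$, Steps 3 and 4 bound $E\,w^T\Pi w$ by $4r/n+q^2$ plus a negligible amount. This gives (b). □

We return to i.i.d. data. Let $\ell$ be the vector of all labels, and let $J=\{i:\tau_i=1\}$. Let $\bar\Pi(x)$ be the expected footprint on the database $x$, averaged over $\pi$, the coins and the errors.

**Lemma 4.** *If the prior is $K$-regular, then $\|\bar\Pi(X)\|\le K^{-17}$ except with negligible probability. Moreover, Lemma 3(a) holds with $\Sigma_J=\mathrm{diag}(\mathbf 1_J)-\mathbf 1_J\mathbf 1_J^T/|J|$ in place of $\Sigma$.*

*Proof.* Run the attack $k=K^{20}$ times on the same $X$, with independent permutations, coins and errors. Call the footprints $\Pi_1,\dots,\Pi_k$. Let $\mathcal F_l$ be generated by $\ell$, $S$, the values outside $J$, and the permutations and views of the first $l$ runs.

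Except with negligible probability, $|J|\ge n/(2K)$. Write the $lt$ queries of the first $l$ runs in record coordinates, and apply Algorithm 1 to them with $U_0=J$. By Lemma 2, it leaves an $\mathcal F_l$-measurable set $J'$ with $|J'|\ge n/(4K)$, and vectors $v_i$ for $i\in J'$ with $|v_i|^2\le\theta$.

Condition on $\mathcal F_l$ and on the values outside $J'$. By Fact 1, $X$ is Gaussian with covariance $D-A$, where $D=\mathrm{diag}(\mathbf 1_{J'})$ and $A$ is supported on $J'\times J'$, with entries
$$A_{ii'}=1/|J'|+\langle v_i,v_{i'}\rangle.$$
In particular $A_{ii}\le2\theta$. Unconditionally, $\Pr(\max|X_i|>2K)\le2ne^{-K^2/2}$. By Markov's inequality, all hypotheses of Lemma 3 therefore hold, except with negligible probability. The case $l=0$ gives the second assertion.

By Lemma 3(b), $\|E[\Pi_{l+1}\mid\mathcal F_l]\|\le3q^2$ for all $l<k$, except with negligible probability. Since $3q^2k=3K^2$, Fact 2(a) shows that $\|\sum_l\Pi_l\|>7K^2$ has negligible probability.

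Given $X$, each $\Pi_l$ has mean $\bar\Pi(X)$. By Jensen's inequality,
$$\|\bar\Pi(X)\|\le7K^2/k+\Pr\Big(\Big\|\sum_l\Pi_l\Big\|>7K^2\ \Big|\ X\Big).$$
Markov's inequality completes the proof. □

### 4.3 Acceptance depends almost only on the sum

Let $h(\ell,s)=E[\Phi(X)\mid\ell,S=s]$. The assumptions on $K$, $b$ and $t$ remain in force for the next lemma.

**Lemma 5.** *If the prior is $K$-regular, then $|\Phi(X)-h(\ell,S)|\le1/K$ except with negligible probability.*

*Proof.* Write $X=Y+\tau\odot G$, and let $P$ be the orthogonal projection onto $\tau^\perp$. The pair $(\ell,S)$ determines the component of $G$ along $\tau$. Realize $PG$ as the endpoint $W_1$ of an independent Brownian motion $(W_\nu)_{0\le\nu\le1}$ in $\tau^\perp$.

Let $\mathcal H_\nu$ be generated by $\ell$, $S$ and the path up to time $\nu$. The martingale $M_\nu=E[\Phi(X)\mid\mathcal H_\nu]$ runs from $h(\ell,S)$ to $\Phi(X)$. By Itô's formula, $dM_\nu=\langle\nabla_\nu,dW_\nu\rangle$, where for unit $w\perp\tau$,
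$$\langle\nabla_\nu,w\rangle=\frac{E\big[\mathbf 1_{\rm accept}\langle w,W_1-W_\nu\rangle\mid\mathcal H_\nu\big]}{1-\nu}.\tag{4}$$

Let $N$ be the matrix of realized queries in record coordinates, multiplied on the right by $2^b\,\mathrm{diag}(\tau)P$. Then $\|N\|^2\le t4^b$. By Fact 1, observing $\pi$ and the view reduces the variance of $\langle w,W_1-W_\nu\rangle$ by
$$(1-\nu)^2\,w^TN^T\big(I+(1-\nu)NN^T\big)^{-1}Nw.$$
The expected reduction is the mean square of the posterior mean. Acceptance is a function of the view, so Cauchy–Schwarz in (4) gives
$$\langle\nabla_\nu,w\rangle^2\le\min\Big\{t4^b,\ \frac{E[\chi(w)\mid\mathcal H_\nu]}{1-\nu}\Big\},\qquad\chi(w)=\sup_{u\ne0}\frac{\langle w,N^Tu\rangle^2}{|u|^2+|N^Tu|^2}\le1.\tag{5}$$

Let $\mathcal A$ be the event that $|J|\ge n/(2K)$ and that the inequality of Lemma 3(a) holds for $\Sigma_J$. We bound $\chi(w)$ on $\mathcal A$. Normalize $|u|^2+|N^Tu|^2=1$. We have $N^Tu=\tau\odot(z-y\mathbf 1)$ for some real $y$. Thus $z^T\Sigma_Jz\le|N^Tu|^2$, and so $|\bar u|\le4\sqrt K$.

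The set $J\cap\pi(U)$ has at least $r$ elements. Restricting to it gives $|y|\sqrt r\le1+|\bar u|$. Hence the restriction of $\tau\odot z$ to the exposed records has norm at most $2+|\bar u|$. Now split $\langle w,N^Tu\rangle=\langle w,\tau\odot z\rangle$ into its exposed and unexposed parts. This gives
$$\chi(w)\le72K\big(w^T\Pi w+(\tau\odot w)^T\Pi(\tau\odot w)\big)\quad\text{on }\mathcal A.$$

Since $E[\Pi\mid\mathcal H_1]=\bar\Pi(X)$, it follows that for every unit $w\perp\tau$,
$$E[\chi(w)\mid\mathcal H_\nu]\le144K\,E\big[\|\bar\Pi(X)\|\mid\mathcal H_\nu\big]+\Pr(\mathcal A^c\mid\mathcal H_\nu).$$
By Lemma 4 and Doob's maximal inequality, the right side is at most $K^{-15}$ for all $\nu$, except with negligible probability. By (5), the quadratic variation of $M$ is then at most
$$\int_0^1\min\{t4^b,K^{-15}/x\}\,dx=K^{-15}\big(1+\ln(t4^bK^{15})\big)\le K^{-13}.$$
Fact 2(c) completes the proof. □

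Next we remove the dependence on the labels.

**Lemma 6.** *Let the prior be $\Lambda$-regular, where $\Lambda\ge\max(C,b,\ln n)$ is an integer and $b\ge1$. For every attack with $t\le n\Lambda^{-180}$ queries at precision $b$, there is a function $\varphi$ such that $\Pr(|\Phi(X)-\varphi(S)|>1/4)\le e^{-\Lambda}$.*

*Proof.* We use Lemma 5 with $K=\Lambda^3$. Let $s$ be independent of $(\ell,X)$ and uniform on $\mathcal I=[ES-\Lambda^2\sqrt n,\ ES+\Lambda^2\sqrt n]$. Split $[n]$ into two halves, as equal as possible. For either half $I$, put
$$\hat X^I=X+(s-S)\,\frac{\tau_I\odot\tau_I}{|\tau_I|^2},$$
and put $\hat X^I=X$ if $\tau_I=0$. Given $\ell$, $s$ and the values outside $I$, this vector has the law of $X$ conditioned on $S=s$, provided $\tau_I\ne0$.

*Comparing two laws.* Let $Z=\sum_{i\in I}Y_i+\sum_{i\notin I}X_i$. Call an outcome typical if $Z$ and the sum lie in $\mathcal I$ and $|\tau_I|^2\ge n/(8\Lambda)$. By Hoeffding's inequality, atypical outcomes have probability at most $3e^{-\Lambda^2/4}$, both for $(\ell,X,S)$ and for $(\ell,\hat X^I,s)$.

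On typical outcomes, the density of the first law relative to the second is $2\Lambda^2\sqrt n$ times the $N(0,|\tau_I|^2)$ density at $s-Z$. This ratio lies in
$$[e^{-16\Lambda^5},\ \Lambda^3].\tag{6}$$
The failure probability in Lemma 5 is at most $e^{-c\Lambda^6}$. So, except with probability $e^{-\Lambda^2/5}$,
$$|\Phi(\hat X^I)-h(\ell,s)|\le1/K\quad\text{for both halves }I.\tag{7}$$

*Resampling.* Consider the following stationary chain on $(\ell,X)$, independent of $s$. In each round, resample the labels of the first half given $X$, then those of the second half given $X$, and then $X$ given $\ell$.

Resampling the labels outside $I$ leaves $\hat X^I$ unchanged. If (7) holds before and after, it therefore changes $h(\ell,s)$ by at most $2/K$. Resampling $X$ does not change $h(\ell,s)$. After $m=2\Lambda^2+1$ rounds,
$$\Pr\big(|h(\ell^0,s)-h(\ell^m,s)|>4m/K\big)\le(3m+1)e^{-\Lambda^2/5}.$$

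By condition 2 of Definition 4, one round acts on mean-zero functions of a single value with norm at most $1-1/\Lambda$. The records evolve independently, so the same bound holds for functions of $X$ [20]. Thus any event of $\ell^0$ and any event of $\ell^m$ have covariance at most $(1-1/\Lambda)^{m-1}\le e^{-2\Lambda}$ in absolute value.

Let $\varphi(s)$ be a median of $h(\ell,s)$ over $\ell$. For fixed $s$, apply the covariance bound to the events $h(\ell^0,s)>\varphi(s)+4m/K$ and $h(\ell^m,s)\le\varphi(s)$. Do the same for the lower tail, and average over $s$. This gives
$$\Pr\big(|h(\ell,s)-\varphi(s)|>4m/K\big)\le5e^{-2\Lambda}.$$
As $(4m+1)/K\le1/4$, (7) yields $\Pr(|\Phi(\hat X^I)-\varphi(s)|>1/4)\le6e^{-2\Lambda}$. By (6), the corresponding probability for $(X,S)$ is at most $6\Lambda^3e^{-2\Lambda}+3e^{-\Lambda^2/4}\le e^{-\Lambda}$. □

**Theorem 1.** *Let the records be i.i.d. with a log-concave density of variance 1, and let $b\ge\max(2,\ln n)$ be an integer. For every attack with $t$ queries at precision $b$, there is a function $\varphi:\mathbb R\to[0,1]$ such that*
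$$\Pr\big(|\Phi(X)-\varphi(S)|>\varepsilon\big)\le2^{-b},\qquad\varepsilon=Cb^C\sqrt{t/n}.$$
*The constant $C$ does not depend on the density.*

*Proof.* First let the prior be $\Lambda$-regular, with $\Lambda$ as in Lemma 6. We show that
$$\Pr\big(|\Phi(X)-\varphi(S)|>6\Lambda^{90}\sqrt{t/n}\big)\le2e^{-\Lambda},\tag{8}$$
where $\varphi(s)$ is a median of $\Phi(X)$ given $S=s$. Let $k=\lfloor n\Lambda^{-180}/t\rfloor$. If $k=0$, then (8) is trivial.

Otherwise, form a new attack that runs the given one $k$ times on independent shuffles. It accepts if the fraction of accepting runs exceeds $\varphi(S)+2/\sqrt k$. By Chebyshev's inequality, its acceptance function $\Phi'$ is at most $1/16$ where $\Phi\le\varphi(S)$, and at least $15/16$ where $\Phi\ge\varphi(S)+4/\sqrt k$.

Lemma 6 gives a function $\varphi'$ for this attack. Let $\eta(s)$ be its failure probability given $S=s$. If $\eta(s)<1/2$, then $\varphi'(s)\le5/16$, so every point with $\Phi>\varphi(s)+4/\sqrt k$ is a failure. If $\eta(s)\ge1/2$, such points have conditional probability at most $1/2\le\eta(s)$ anyway. Hence
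$$\Pr\big(\Phi(X)>\varphi(S)+4/\sqrt k\big)\le E\,\eta(S)\le e^{-\Lambda}.$$
The lower tail is symmetric, and (8) follows.

For a log-concave prior, center the data and apply Lemma 1 with $L=\lceil Cb\rceil$. Scaling by $4L$ enlarges the errors in the answers, and an attack at precision $b$ can simulate this by adding noise. Apply (8) with $\Lambda=L^8$. The function $\Phi$ depends only on the attack, so returning to the true prior costs at most $Cne^{-L}$ in probability. The total is at most $2^{-b}$, and the deviation is $6L^{720}\sqrt{t/n}$. □

### 4.4 Protecting aggregates in the partial disclosure model

Let $G^\circ$ be an independent standard Gaussian vector in the hyperplane $\mathbf 1^\perp$, and put
$$\mathrm{osc}_F(b)=E\,|F(X+2^{-b}G^\circ)-F(X)|.$$

**Theorem 2.** *Let the prior, $b$ and $\varepsilon$ be as in Theorem 1, and let $F:\mathbb R^n\to[0,1]$ be symmetric. Every attack with $t$ queries at precision $b$ satisfies*
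$$E\,\big|E[F\mid\mathrm{view}]-E[F\mid S]\big|\le4\varepsilon\,E[F]+2^{1-b}.$$
*For every exact attack with $t$ queries, the left side is at most*
$$4\varepsilon\,E[F]+2\,\mathrm{osc}_F(b)+6n2^{-b}.$$

*Proof.* Let $f(S)=E[F\mid S]$, and let the attack accept when $E[F\mid\mathrm{view}]>f(S)$. The left side equals $2E[(F-f(S))\mathbf 1_{\rm accept}]$. At precision $b$, symmetry and Theorem 1 give
$$E[(F-f(S))\mathbf 1_{\rm accept}]=E\big[(F-f(S))(\Phi-\varphi(S))\big]\le2\varepsilon\,E[F]+2^{-b}.\tag{9}$$

Now consider an exact attack. By Gram–Schmidt, we may assume that its queries are orthonormal and orthogonal to $\mathbf 1$. Run it on $X'=X+2^{-b}G^\circ$, which has the same sum as $X$. The values $\langle a_j,G^\circ\rangle$ are independent standard normals, also given $X$. So this is an attack on $X$ at precision $b$, and (9) applies to it.

Shifting a unimodal density bounded by 1 by an amount $y$ changes it by at most $|y|$ in total variation. Hence the laws of $X'$ and $X$ are within $n2^{-b}$. Passing from $X$ to $X'$ therefore changes the expectation in (9) by at most $2n2^{-b}$. Replacing $F(X')$ by $F(X)$ changes it by at most $\mathrm{osc}_F(b)$. □

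The stability term is small in the cases of interest. If $F$ indicates that a given order statistic is at most a given threshold, then $\mathrm{osc}_F(b)\le n2^{-b}$, because some record must cross the threshold. If $F$ depends only on the values rounded to multiples of $2^{-d}$, with $d\ge0$, then likewise $\mathrm{osc}_F(b)\le2n2^{d-b}$. For $d=O(\log n)$, choosing $b=O(\log n)$ gives the bound $\mathrm{polylog}(n)\sqrt{t/n}$ for exact answers.

The rate $\sqrt{t/n}$ cannot be improved in general. Take a Gaussian prior, and let $F$ indicate that $\sum_i(X_i-S/n)^2$ exceeds its median. This event is independent of $S$. For large $n$ and $t\le n/2$, any $t$ orthonormal exact queries in $\mathbf 1^\perp$ reveal a $\chi^2_t$ summand, which fluctuates by order $\sqrt t$. The remainder is an independent $\chi^2_{n-1-t}$ variable, with density of order $n^{-1/2}$ near its mean. So the posterior of $F$ moves by order $\sqrt{t/n}$.

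For the maximum, the exception for the mean also disappears. We obtain the following auditor.

> **Algorithm 2: Counting auditor**
> Inputs: a budget $T$ and the $j$th average query;
> **if** $j\le T$ **then** return the exact answer; **else** return DENY; **endif**

**Theorem 3.** *Let the records be i.i.d. with any log-concave density. Let $0<\lambda,\delta\le1$ and $\omega\ge1$. Algorithm 2 is simulatable, and it is $(\lambda,\delta,\omega,T)$-private for $MAX$ whenever*
$$1\le T\le\frac{\delta^2\lambda^4}{\omega^4}\cdot\frac{n}{C(\ln 2n)^C}.$$

*Proof.* The decisions do not depend on the data, so the auditor is simulatable. Normalize the prior to mean 0 and variance 1. Fix a threshold $y$, and put $p=\Pr(X_1>y)$ and $F=\mathbf 1\{MAX\le y\}$. We first show that
$$E\,\big|E[F\mid S]-E[F]\big|\le C\ln(2n)/\sqrt n.\tag{10}$$

The left side is $2(1-p)^n$ times the total variation distance between the law of $S$ and its law given $MAX\le y$. The cases $p=0$ and $p>1/2$ are immediate. Otherwise, replace the records one at a time by samples from the prior truncated at $y$.

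Each replacement can be coupled so that it moves the sum by at most $Cp\ln(e/p)$ in expectation, by Fact 3. The other records are log-concave with densities at most 2, so their sum is log-concave with variance at least $(n-1)/48$. Its density is therefore at most $C/\sqrt n$. So the left side of (10) is at most $Ce^{-np}\sqrt n\,p\ln(e/p)$, which proves (10).

Combine (10) with Theorem 2 for $b=\lceil4\ln n\rceil$, and use Jensen's inequality to remove $S$ from the view. After $T$ exact answers, the posterior probability of $MAX\le y$ differs from its prior probability by at most $\varepsilon'=C(\ln2n)^C\sqrt{T/n}$ in expectation.

Let $N=\lceil8\omega/\lambda\rceil$, and apply this at the prior quantiles of $MAX$ of levels $1/N,\dots,(N-1)/N$. Posterior probabilities form martingales. By Doob's inequality, except with probability $N^2\varepsilon'\le\delta$, they stay within $1/N$ of the prior ones at all these quantiles and in all rounds.

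By monotonicity, the probability of every interval then changes by at most $4/N\le\lambda/(2\omega)$. For an $\omega$-significant interval, the posterior-to-prior ratio therefore lies in $[1-\lambda/2,1+\lambda/2]\subseteq[1/(1+\lambda),1+\lambda]$. □

The same proof applies to the minimum. Since $n$ single-record queries reveal the database, the budget is optimal up to the polylogarithmic factor for fixed $\lambda$, $\delta<1$ and $\omega\ge2$.

## 5 Conclusion

For i.i.d. log-concave records and answers with $O(\log n)$ bits of precision, $n/\mathrm{polylog}(n)$ adaptive linear queries reveal little about any bounded symmetric aggregate beyond what the mean reveals. For stable aggregates the answers can be exact, and within this budget the maximum is protected by counting queries alone.

Two questions remain open. Our proof gives the exponent 720 for $b$, and we do not know the best exponent, or whether any logarithmic loss is needed for the uniform prior. We also do not know whether the stability term for exact answers can be removed.
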